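\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dv}{\,\mathrm{dvol}}

\title{Optimal Estimation of Curvature Integrals from Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the integral of a smooth function of the Weingarten map can be estimated from $n$ random points on an unknown $m$-dimensional $C^s$ manifold, for $m\ge2$, $s>2$ and $s\ge1+m/2$. Neither the normals nor the sampling density are given. Unless the integrand is affine in all rank-one directions, the minimax rate is, up to logarithms, $n^{-s/m-1/2}+n^{-(2s-4)(1/m+1/\gamma)}$, where $\gamma=m+4s-4$ for $m\ge3$ and $\gamma=4s-3$ for surfaces. For hypersurfaces with $s\ge3$ we find the rate of every curvature integral. The exceptional ones are the combinations of Lipschitz--Killing curvatures. For example, the Willmore energy of a $C^3$ surface has rate $n^{-11/9}$ and its total mean curvature has rate $n^{-2}$, whereas its curvature at a point has rate $n^{-1/2}$.
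\end{abstract}

\section{Introduction}

When a point cloud lies on a submanifold $\mm\subset\R^d$ of dimension $m$, every classical curvature of $\mm$ is a function of its Weingarten map $A$. Cao, Li, Sun, Assadi and Zhang \cite{cao} estimate this map by regressing normals on positions. Given exact normals, they prove a root mean square error of order $n^{-2/(m+4)}$. Aamari and Levrard \cite{al} show that the minimax rate for $C^s$ manifolds is $n^{-(s-2)/m}$, up to logarithms. Noisy data are treated more recently in \cite{cly}.

Among the future directions listed in \cite{cao} is statistical inference with curvature indexes. Such an index is usually a single number that summarizes a whole shape:
\begin{equation}\label{index}
\Phi_F(\mm)=\int_\mm F(A)\dv .
\end{equation}
The Willmore energy $\int|H|^2$, the total mean curvature and the total scalar curvature are of this form. One can estimate \eqref{index} by integrating a pointwise estimate, but the pointwise theory does not say how much accuracy this gives away. Nor does it say whether some indexes are harder to estimate than others.

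The closest results that we know concern other targets or other models. Divol \cite{divol} estimates the volume measure of $\mm$ at the optimal Wasserstein rate $n^{-s/m}$, up to logarithms. Qiao \cite{qiao} studies plug-in estimators of the Willmore energy and the Minkowski functionals of a density level set. Chen and Gao \cite{cg} obtain minimax rates for integrals over submanifolds from full-dimensional data. For the integral of a $C^s$ function observed exactly at random nodes, the optimal rate is Bakhvalov's $n^{-s/m-1/2}$; see \cite{kns}, and \cite{bcly} for powers of the function.

\subsection{Our Contribution}

Put
\begin{equation}\label{rates}
a_n=n^{-\frac sm-\frac12},\qquad b_n=n^{-(2s-4)\left(\frac1m+\frac1\gamma\right)},\qquad
\gamma=\begin{cases}4s-3,&m=2,\\ m+4s-4,&m\ge3.\end{cases}
\end{equation}
We assume throughout that $s>2$ and $s\ge1+m/2$. For surfaces this is the whole range $s>2$.

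We construct an estimator of \eqref{index} with error $a_n+b_n$, up to logarithms, for every smooth $F$ and in every codimension (Theorem \ref{upper}). We prove that this rate is optimal unless $F$ is affine in all rank-one directions, even if the sampling is known to be uniform (Theorem \ref{lower}). For hypersurfaces with $s\ge3$ we also settle the remaining integrands, which gives a complete classification (Theorem \ref{class}).

The term $b_n$ is the bending energy of wrinkles of wavelength $n^{-1/m-1/\gamma}$. This is polynomially smaller than the spacing $n^{-1/m}$ of the points. Wrinkles finer than the spacing cannot be reconstructed, but down to this wavelength their total energy can be measured from rare clusters in the sample. For $m\ge3$ close pairs suffice. On surfaces nearly collinear triples carry more information, and this changes the exponent. The main difficulty is to prove that no other cluster, of any size or shape, does better.

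Several ingredients are borrowed. Correcting a pilot estimate by linear and quadratic terms is the method of Bickel and Ritov \cite{br} and of Birg\'e and Massart \cite{bm}. Close pairs of design points were used for variance estimation by Robins et al.\ \cite{robins}; see also \cite{ap}. Integration with kernel estimates of an unknown design density was studied by Delyon and Portier \cite{dp}. The rank-one condition is familiar from the theory of null Lagrangians \cite{bco}.

\paragraph{Outlines} Section \ref{alg} describes the estimator. Section \ref{conv} proves the upper and lower bounds. Section \ref{apps} treats hypersurfaces and surfaces, and Section \ref{disc} lists what remains open. The analysis of clusters is in Appendix \ref{app}.

\section{Algorithm Description}\label{alg}

Fix $2\le m<d$. The $C^s$ norm controls the derivatives of order less than $s$, and the H\"older seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones.

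\begin{definition}
The model $\mathcal P(s,L)$ consists of pairs $(\mm,f)$. Here $\mm\subset B(0,L)\subset\R^d$ is a compact connected $m$-manifold without boundary, and $f$ is a probability density on $\mm$ with $1/L\le f\le L$. For each $p\in\mm$ we require that, inside $B(p,1/L)$, the manifold coincide with the graph over $p+T_p\mm$ of a function of $C^s$ norm at most $L$. In this chart $f$ must be the restriction of a function of $C^{s-1}$ norm at most $L$.
\end{definition}

In orthonormal tangent and normal frames, the Weingarten maps form a tuple $A=(A_1,\dots,A_{d-m})$ of symmetric matrices.

\begin{definition}
A \emph{curvature function} is a $C^\infty$ function $F(A)$ that does not depend on the frames. When $d=m+1$ we always use the inner normal, and require only independence of the tangent frame. We call $F$ \emph{rank-one affine} if
\[
\tau\mapsto F(A_1+\tau\nu_1ee^{\rm t},\dots,A_{d-m}+\tau\nu_{d-m}ee^{\rm t})
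\]
is affine for all $A$, $e\in\R^m$ and $\nu\in\R^{d-m}$.
\end{definition}

For hypersurfaces, $\sigma_r$ is the $r$th elementary symmetric function of the principal curvatures, with $\sigma_0=1$ and $\sigma_{m+1}=0$. The integrals $\int\sigma_r\dv$ are the Lipschitz--Killing curvatures of the enclosed domain, up to normalization.

Constants $c,C>0$ depend only on $m,d,s,L,F$, and $n$ is large. We observe $n$ independent points with density $f$ and split them into five parts of nearly equal size. The first two parts give a pilot manifold. The other three estimate its error.

\textbf{Localization}: By the Arzel\`a--Ascoli theorem, any sequence of manifolds in the model has a subsequence that converges in Hausdorff distance and, locally as graphs, in $C^2$. Hence these manifolds admit a finite $\varepsilon$-net in Hausdorff distance, and any two of them that are Hausdorff close are $C^1$ close. Fix a small constant $\varepsilon$. Let $\mm'$ be the member of the net closest to the first part of the sample. With probability $1-Ce^{-cn}$ that part is $\varepsilon$-dense in $\mm$, and then $\mm'$ is within $3\varepsilon$ of $\mm$.

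Write $Q_j=[-j\ell,j\ell]^m$, where $\ell$ is a small constant chosen before $\varepsilon$. Cover the $3\varepsilon$-neighborhood of $\mm'$ by the interiors of finitely many boxes $Q_1\times B(0,\ell)$, centered on $\mm'$ and aligned with its tangent spaces. Take a smooth partition of unity subordinate to them. In each enlarged box $Q_4\times B(0,\ell)$, the manifold $\mm$ is the graph of a function $u$ with $\|u\|_{C^s}\le C$. For hypersurfaces the inner side is read from $\mm'$. It suffices to estimate, for each member $\chi$ of the partition,
\[
\Psi(u)=\int_\mm\chi F(A)\dv=\int_{Q_1}\cL(z,u,Du,D^2u)\,dz .
\]
Here $\cL$ is smooth and known, and vanishes for $z$ near $\partial Q_1$ and outside $Q_1$. A sample point in the box is $(z,u(z))$, where $z$ has a sub-probability density $\varrho\ge c$ on $Q_4$ with $\|\varrho\|_{C^{s-1}}\le C$.

\textbf{Pilot Fit}: Let $h=(C_0\log n/n)^{1/m}$. Given a small constant $\varepsilon_1$, choose $C_0$ so that the second part is $\varepsilon_1h$-dense in $Q_4$ with probability at least $1-n^{-2s}$. On each cube $z_0+[-h,h]^m$ with $z_0\in h\mathbb Z^m$ that meets $Q_3$, fit a polynomial of degree less than $s$ by minimizing the largest residual. The Taylor polynomial of $u$ has residuals $O(h^s)$. So the fit is within $O(h^s)$ of it at the sample points, and on the whole cube by Markov's inequality for polynomials. Gluing the fits by a partition of unity at scale $h$ gives a smooth $\hat u$ such that, over $Q_3$,
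\begin{equation}\label{pilot}
|D^j\hat u|\le C_j(1+h^{s-j})\ \ (j\ge0),\qquad \|V\|_{C^s}\le C,\quad\text{where } V(x)=h^{-s}(u-\hat u)(hx).
\end{equation}
We condition on the success of these two steps.

A \emph{coefficient} is a known function $a(x)$, supported in $Q_1/h$, whose derivatives of each order are bounded independently of $n$. For components $U,U'$ of $V$, set
\[
\Gamma_a(y,y')=h^m\int a(x)U(x+y)U'(x+y')\,dx .
\]
This function is $C^4$ near the origin, by Lemma \ref{smooth} below. For $l\le4$, a \emph{form of order $l$} is a sum of boundedly many derivatives of order at most $l$ of such functions at $(0,0)$. For instance, $h^m\int a\,\partial^\alpha U\,\partial^\beta U'$ with $|\alpha|,|\beta|\le2$ is a form of order $|\alpha|+|\beta|$.

\begin{prop}\label{expand}
Let $v=u-\hat u$. There are a known function $E$, supported in $Q_1$, and a form $S_4$ of order $4$ such that
\begin{equation}\label{exp4}
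\Psi(u)=\Psi(\hat u)+\int E\cdot v+h^{2s-4}S_4+O(h^{3s-6}),\qquad |E|\le C(1+h^{s-4}).
\end{equation}
If $d=m+1$ and $F$ is a linear combination of the $\sigma_r$, then there is a form $S_2$ of order $2$ with
\begin{equation}\label{exp2}
\Psi(u)=\Psi(\hat u)+\int Ev+h^{2s-2}S_2+O(h^{3s-4}),\qquad |E|\le C.
\end{equation}
\end{prop}

\begin{proof}
Expand $\cL$ to second order about the $2$-jet of $\hat u$. The $2$-jet of $v$ is $O(h^{s-2})$, which gives the remainder in \eqref{exp4}. Integrating the linear term by parts defines $E$, and $|E|\le C(1+|D^3\hat u|^2+|D^4\hat u|)\le C(1+h^{s-4})$. By \eqref{pilot}, a smooth function of the $2$-jet of $\hat u$ has bounded derivatives in the variable $x=z/h$. So the quadratic term is $h^{2s-4}$ times a form of order $4$.

For \eqref{exp2} we use Reilly's formulas \cite{reilly}. Under a variation with velocity $\varphi N$, where $N$ is the unit normal,
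\[
\partial_\tau(\sigma_r\dv)=\big(\operatorname{div}(T_{r-1}\nabla\varphi)-(r+1)\sigma_{r+1}\varphi\big)\dv .
\]
The Newton tensor $T_{r-1}$ is a polynomial in $A$ and is divergence free, and $T_{-1}=0$. Two integrations by parts give
\[
\partial_\tau\int\chi\sigma_r\dv=\int\varphi\big(\operatorname{tr}(T_{r-1}\nabla^2\chi)+\sigma_r\partial_N\chi-(r+1)\chi\sigma_{r+1}\big)\dv .
\]
The factor multiplying $\varphi$ depends only on the $2$-jet of the graph. Therefore, with $u_\tau=\hat u+\tau v$,
\[
\Psi(u)-\Psi(\hat u)=\int_0^1\!\!\int\mathcal E(z,u_\tau,Du_\tau,D^2u_\tau)\,v\,dz\,d\tau
\]
for a smooth function $\mathcal E$. This identity extends from smooth to $C^2$ graphs by approximation. Expanding $\mathcal E$ to first order proves \eqref{exp2}.
\end{proof}

\textbf{Quadrature}: Each of the three remaining parts gives an integration rule. Divide the part into blocks $0,1,\dots,P$ of $N\asymp n/\log n$ points, where $P=\lceil C_1\log n\rceil$. Let $\hat\varrho_i$ be the kernel estimate of $\varrho$ from block $i$. We use bandwidth $(C_2/N)^{1/m}$ and a bounded, compactly supported kernel that reproduces polynomials of degree less than $s$. With a constant $B\ge\sup\varrho$, put
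\[
W_j=\prod_{i=1}^j\Big(1-\frac{\hat\varrho_i}{B}\Big),\qquad
\cI(g)=\frac1{BN}\sum_{z\in\text{block }0}g(z)\sum_{j=0}^{P-1}W_j(z).
\]
This yields independent rules $\cI_1,\cI_2,\cI_3$. For $j\le3$, we estimate $h^m\int G(x_1,\dots,x_j)\,dx_1\cdots dx_j$ by
\begin{equation}\label{prod}
\hat\cI(G)=h^{m(1-j)}(\cI_1\otimes\dots\otimes\cI_j)\big(G(\cdot/h)\big).
\end{equation}
The values of $v$ at the sample points are known, so $G$ may involve $V(x_1),\dots,V(x_j)$.

\textbf{Pairs and Triples}: Let $\bar s=\lceil2s\rceil-1\ge4$, and let $e$ be a unit vector. For $1\le l\le4$, choose a bounded function $K_l$ supported in $1\le|y|\le2$ such that $\int K_l\Pi=\partial_e^l\Pi(0)$ for all polynomials $\Pi$ of degree at most $\bar s$. Put $K_{l,t}=t^{-m-l}K_l(\cdot/t)$ and $\Delta U=U(x+y)-U(x)$. Let $G_0=aUU'$, and for a pair $(x,x+y)$ define
\[
G_l=a(x)K_{l,t}(y)\,U(x)\,\Delta U'\quad(l=1,3),\qquad
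G_l=a(x)K_{l,t}(y)\,\Delta U\,\Delta U'\quad(l=2,4).
\]

When $m=2$ we replace $G_4$ by a function of triples $(x,x+y,x+y')$. Write $y'=\lambda y+\zeta y^\perp$, where $y^\perp$ is $y$ rotated by a right angle, and put
\[
\Delta_2U=U(x+y')-(1-\lambda)U(x)-\lambda U(x+y).
\]
Choose a bounded $\omega$ supported in $[-1,1]$ with $\int\omega\Pi=\Pi(0)$ for polynomials of degree at most $\bar s$. Then set
\begin{equation}\label{triple}
G_4=a(x)K_{4,t}(y)\,\frac{\omega(\zeta/t)}{t\,|y|^2}\,\mathbf 1_{[1/3,2/3]}(\lambda)\,\Delta_2U\,\Delta_2U' .
\end{equation}
We take $t=n^{-1/(m+4s-4)}$, with two exceptions when $m=2$: we take $t=n^{-1/(4s)}$ for $G_3$ and $t=n^{-1/(4s-3)}$ for $G_4$.

The proof of Lemma \ref{forms} expresses each form, up to a small bias, as a linear combination of the integrals $h^m\int G_l$. These are estimated by \eqref{prod}, and $\int E\cdot v$ is estimated by $\cI_1$. We substitute the results in \eqref{exp4} or \eqref{exp2}, sum over the boxes, and truncate to a fixed interval containing all possible values of $\Phi_F$.

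\section{Convergence Rate}\label{conv}

\subsection{Statistical Modeling}

The minimax risk is
\[
R_n(F)=\inf_{\hat\Phi}\ \sup_{(\mm,f)\in\mathcal P(s,L)}\big(\E|\hat\Phi-\Phi_F(\mm)|^2\big)^{1/2}.
\]
Let $R_n^{\rm u}(F)\le R_n(F)$ be the same quantity with $f$ restricted to be uniform. We write $x_n\lesssim y_n$ if $x_n\le(\log n)^Cy_n$ for large $n$, and $x_n\approx y_n$ if this holds in both directions. The word \emph{error} always means root mean square error.

\subsection{Mean Square Error}

\begin{lemma}\label{quad}
Let $C_1,C_2$ be large. For bounded Borel $g$ supported in $Q_2$,
\begin{equation}\label{q1}
\E\Big|\cI(g)-\int g\Big|^2\le Ch^m\|g\|_2^2 .
\end{equation}
Let $G$ be bounded and Borel, and vanish unless $x_1\in Q_1/h$ and all $|x_i-x_1|\le1$. Then $\hat\cI(G)$ estimates $h^m\int G$ with error at most $Ch^{m/2}\sup_x\|G(x,\cdot)\|_2$. For $j=1$ the last factor means $\sup|G|$.
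\end{lemma}

\begin{proof}
On $Q_2$, the variance of $\hat\varrho_i$ is $O(1/C_2)$. Its bias is $O(N^{-(s-1)/m})=O(N^{-1/2})$, because $s-1\ge m/2$. Since $c\le\varrho\le B$, there is a constant $\vartheta<1$ with $\E(1-\hat\varrho_i/B)^2\le\vartheta^2$. By independence, $\E\|gW_j\|_2^2\le\vartheta^{2j}\|g\|_2^2$.

The identity $1=W_P+B^{-1}\sum_{j<P}W_j\hat\varrho_{j+1}$ gives
\[
\cI(g)-\int g=-\int gW_P+\frac1B\sum_{j<P}\Big(\frac1N\sum_{z\in\text{block }0}(gW_j)(z)-\int gW_j\hat\varrho_{j+1}\Big).
\]
Given $W_j$, each of the two terms in parentheses is an average of $N$ independent variables. Each estimates $\int gW_j\varrho$ with mean square error at most $C\|gW_j\|_2^2/N$. For the second term this uses the bias bound and Young's convolution inequality. Now Minkowski's inequality proves \eqref{q1}, since $N^{-1}\asymp h^m$ and $\vartheta^P\le n^{-1}$.

In the variable $x=z/h$, the rule $h^{-m}\cI_i$ is thus Lebesgue measure plus a random functional $\eta_i$ with $\E\,\eta_i(g)^2\le C\|g\|_2^2$. Expand the tensor product in \eqref{prod}. Every term other than $\int G$ applies a nonempty set of the $\eta_i$ to a marginal of $G$. By the support condition and the Cauchy--Schwarz inequality, that marginal has $L^2$ norm at most $C\|G\|_2$. Applying the bound for $\eta_i$ to one variable at a time, we find that the error is at most $Ch^m\|G\|_2$. Finally, $Q_1/h$ has volume $O(h^{-m})$.
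\end{proof}

The next lemma says that $\Gamma_a$ is twice as smooth as the manifold.

\begin{lemma}\label{smooth}
The function $\Gamma_a$ is $C^{\bar s}$ near the origin. For small $t$ and $|y|,|y'|\le2t$, it differs from its Taylor polynomial of degree $\bar s$ by at most $Ct^{2s}\log(1/t)$.
\end{lemma}

\begin{proof}
Split $a$ into $O(h^{-m})$ smooth pieces supported in unit cubes. For each piece, cut off $U$ and $U'$ outside a larger cube. Their $C^s$ bounds give $\|\hat U\|_{L^2(|\xi|>R)}\le CR^{-s}$, and likewise for $U'$, where the hat now denotes the Fourier transform.

Up to the factor $h^m$ and a constant, the piece of $\Gamma_a$ is the Fourier integral of $\hat a(-\xi-\xi')\hat U(\xi)\hat U'(\xi')$. By Young's inequality and the rapid decay of $\hat a$, this function has $L^1$ mass at most $CR^{-2s}$ outside the ball of radius $R\ge1$. Hence the piece is $C^{\bar s}$, and its Taylor remainder is at most
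\[
Ch^m\sum_{j\ge0}2^{-2js}\min\{(2^jt)^{\bar s+1},(2^jt)^{\bar s}\}\le Ch^mt^{2s}\log(1/t).
\]
Summing over the pieces proves the lemma.
\end{proof}

\begin{lemma}\label{forms}
A form of order $2$ can be estimated with error $\lesssim n^{-(2s-2)/(m+4s-4)}$. A form of order $4$ can be estimated with error $\lesssim n^{-(2s-4)/\gamma}$ if $m\ge3$, and with error $\lesssim n^{-(2s-4)/\gamma}+n^{-(2s-3)/(4s)}$ if $m=2$.
\end{lemma}

\begin{proof}
Translating $x$ gives $(\partial_{y_i}+\partial_{y_i'})\Gamma_a=-\Gamma_{\partial_ia}$. Hence, modulo forms of order $l-1$, every derivative of order $l$ at the origin can be taken in $y'$ alone. By polarization it is then a linear combination of the numbers
\[
B_l=\partial_\tau^l\,\Gamma_a(0,\tau e)\big|_{\tau=0},
\]
with $e$ in a fixed finite set. We have $B_0=h^m\int G_0$, which is estimated with error $\lesssim n^{-1/2}$. For $l\ge1$ we claim that, with a constant $c_l\ne0$,
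\begin{equation}\label{bias}
h^m\int G_l=c_lB_l+(\text{a form of order }l-1)+O(t^{2s-l}\log n).
\end{equation}

For odd $l$, the left side is the integral of $K_{l,t}$ against $\Gamma_a(0,y)-\Gamma_a(0,0)$. For the even pair kernels, it is the integral against $\Gamma_a(y,y)-\Gamma_a(y,0)-\Gamma_a(0,y)+\Gamma_a(0,0)$. Lemma \ref{smooth} gives \eqref{bias}, with $c_l=1$ and $c_l=-2$ respectively.

For \eqref{triple}, note that $dy'=|y|^2d\lambda\,d\zeta$. At fixed $\lambda$, the integral $h^m\int a\,\Delta_2U\Delta_2U'\,dx$ is a linear combination of values of $\Gamma_a$. Replace it by its Taylor polynomial $\Pi_\lambda(y,y')$, at the cost allowed in \eqref{bias}. Integration in $\zeta$ sets $y'=\lambda y$. Integration in $y$ then extracts $\partial_\tau^4\Pi_\lambda(\tau e,\lambda\tau e)$ at $\tau=0$. Along this line, $\Delta_2U=-\frac12\lambda(1-\lambda)\tau^2\partial_e^2U+o(\tau^2)$. So the result is
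\[
6\lambda^2(1-\lambda)^2\,h^m\!\int a\,\partial_e^2U\,\partial_e^2U'.
\]
Here $h^m\int a\,\partial_e^2U\,\partial_e^2U'$ equals $B_4$ plus a form of order $3$. Integrating in $\lambda$ proves \eqref{bias}.

It remains to bound the stochastic error. Since $\Delta U=O(t)$, the norm $\|G_l(x,\cdot)\|_2$ of a pair kernel is $O(t^{-m/2})$ for $l=1,2$ and $O(t^{-m/2-2})$ for $l=3,4$. On the support of \eqref{triple} we have $\Delta_2U=O(t^2)$. Thus $G_4(x,\cdot)$ is $O(t^{-5})$ on a set of measure $O(t^5)$, and its norm is $O(t^{-5/2})$. By Lemma \ref{quad}, the stochastic errors are $\lesssim n^{-1/2}$ times these norms.

For $t=n^{-1/(m+4s-4)}$ we have $n^{-1/2}t^{-m/2}=t^{2s-2}$. So bias and stochastic error together are $\lesssim t^{2s-2}$ for $l\le2$, and $\lesssim t^{2s-4}$ for $l=3,4$ when $m\ge3$. When $m=2$, the two exceptional choices of $t$ give $n^{-(2s-3)/(4s)}$ for $l=3$ and $n^{-(2s-4)/(4s-3)}$ for $l=4$. Induction on $l$ completes the proof.
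\end{proof}

\begin{theorem}\label{upper}
Let $2\le m<d$, $s>2$ and $s\ge1+m/2$. Every curvature function satisfies
\[
R_n(F)\lesssim a_n+b_n .
\]
If moreover $d=m+1$, $s\ge3$ and $F$ is a linear combination of the $\sigma_r$, then $R_n(F)\lesssim a_n$.
\end{theorem}

\begin{proof}
Because of the truncation, failure of the first two steps contributes $O(n^{-s})=O(a_n)$ to the error.

In \eqref{exp4}, the linear term has error $\lesssim(h^s+h^{2s-4})n^{-1/2}\lesssim a_n+b_n$, since $(2s-4)/\gamma<1/2$. The remainder is $\lesssim b_n$, since $\gamma\ge2m$. By Lemma \ref{forms} the quadratic term has error $\lesssim b_n$, apart from the extra term $h^{2s-4}n^{-(2s-3)/(4s)}$ when $m=2$. That term is $\lesssim b_n$ for $s\le9/2$ and $\lesssim a_n$ for $s\ge9/2$.

In \eqref{exp2}, the linear term has error $\lesssim a_n$. The remainder is $\lesssim a_n$, since $2s-4\ge s-1\ge m/2$. The quadratic term has error $\lesssim a_n$ provided that
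\[
\frac{s-2}m+\frac{2s-2}{m+4s-4}\ge\frac12 .
\]
For $m=2$ the first summand suffices. For $m\ge3$ the summands are at least $\frac12-\frac1m$ and $\frac13$.
\end{proof}

\subsection{Lower Bounds}

Let $\mm_0$ be a smooth closed connected manifold that, near the origin, is the graph of a function $u_0$. Any germ $u_0$ can be realized by deforming a sphere, and for hypersurfaces we put the inner side above the graph. Fix a small cube $Q$ around $0$ and a unit vector $\nu\in\R^{d-m}$.

For a scalar function $v$ supported in $Q$, obtain $\mm_v$ by replacing $u_0$ with $u_0+v\nu$. If $L$ is large and $\|v\|_{C^s}$ is small, then $\mm_v$ with its uniform density lies in the model. Moreover
\[
\Phi_F(\mm_v)=\text{const}+\Psi(v),\qquad\text{where now }\ \Psi(v)=\int_Q\cL(z,v,Dv,D^2v)\,dz .
\]
We modify $\cL$ at large jets so that all its derivatives are bounded. Let $\int Ev$ be the first variation of $\Psi$ at $v=0$.

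We use an \emph{auxiliary experiment}, in which $n$ uniform points on $\mm_0$ are moved vertically onto $\mm_v$. It amounts to observing $v$ on a random design that does not depend on $v$ and has bounded density on $Q$. The law of one moved point has density $1+O(\|Dv\|_\infty)$ with respect to the uniform law on $\mm_v$. Tensorizing the Hellinger distance, we see that the auxiliary and the true samples are within total variation distance
\begin{equation}\label{tv}
C\sqrt n\,\|Dv\|_\infty .
\end{equation}

Divide $Q$ into between $2n$ and $Cn$ equal cubes, called cells. In this subsection $h\asymp n^{-1/m}$ denotes their side, so $\sqrt n\,h^{s-1}\le C$. Let $x\in[0,1]^m$ be the rescaled coordinate in a cell, and fix a nonzero $\phi\ge0$ in $C_c^\infty((0,1)^m)$.

\begin{lemma}\label{lin}
If $s\ge3$ and $E$ does not vanish on $Q$, then $R_n^{\rm u}(F)\ge ca_n$.
\end{lemma}

\begin{proof}
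In cell $i$ let $v=\epsilon\,\omega_ih^s\phi(x)$, where the $\omega_i$ are independent uniform signs and $\epsilon$ is a small constant. The supports are disjoint, so $\Psi(v)=\text{const}+\sum_i\omega_id_i$. By Taylor's formula,
\[
d_i=\epsilon h^s\int_{\text{cell }i}E\phi\,dz+O(\epsilon^3h^{m+3s-6}).
\]
Since $3s-6\ge s$, we have $|d_i|\asymp\epsilon h^{s+m}$.

In the auxiliary experiment at least $n$ cells are empty, and their signs are independent of the data. By the Berry--Esseen theorem, any estimator misses $\Psi(v)$ by at least $c\epsilon\sqrt n\,h^{s+m}\asymp\epsilon a_n$ with probability at least $1/2$. For small $\epsilon$, the bound \eqref{tv} is less than $1/4$.
\end{proof}

For the second bound we must measure how much a cluster of points reveals about fine scales. Fix an integer $k>m/2+\lceil s\rceil$ and put $J=2k+1$. For a signed measure $w$ on a finite set $Z\subset\R^m$, define
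\[
\|w\|_\rho=\sup\Big\{\Big|\int g(x/\rho)\,dw\Big|:\ g\in C_c^J(B(0,1)),\ \|g\|_{C^J}\le1\Big\},\qquad
\Lambda_\rho(Z)=\sup_{w\ne0}\frac{\|w\|_\rho}{\|w\|_{H^{-k}}} .
\]
Put $\gamma_0=\gamma-4s$. Thus $\gamma_0=-3$ for $m=2$, and $\gamma_0=m-4$ for $m\ge3$.

\begin{prop}\label{cluster}
Let $Z$ consist of the origin and a random finite set whose factorial moment densities of orders $1,\dots,J$ are bounded by a constant. For dyadic $\tau\le1/4$,
\[
\E\big[\Lambda_\tau(Z)^4\,\mathbf 1\{\#(Z\cap\bar B(0,\tau))\ge2\}\big]\le C\tau^{\gamma_0}\log^C(1/\tau).
\]
\end{prop}

The proof is in Appendix \ref{app}. Write $\cL''$ for the second derivative of $\cL$ with respect to the entry $\partial_1^2v$.

\begin{lemma}\label{wrinkle}
If $\cL''(z,0,0,0)$ does not vanish on $Q$ and $b_n/a_n\to\infty$, then $R_n^{\rm u}(F)\gtrsim b_n$.
\end{lemma}

\begin{proof}
\emph{The priors.} Let $\mathcal C$ be the covariance function with Fourier transform $(1+|\xi|^2)^{-k}$. Choose an even $\psi\in C_c^\infty(B(0,1))$ that equals $c_0x_1^4$ near $0$, with $c_0>0$, and satisfies $|\hat\psi|\le\hat{\mathcal C}/2$. Under prior $i\in\{0,1\}$, set, independently in each cell,
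\[
v=\epsilon h^s\phi(x)\big(X(x)+t^sY(x/t)\big),\qquad \epsilon=1/\log n .
\]
Here $X$ and $Y$ are independent centered stationary Gaussian fields with covariances $\mathcal C$ and $\mathcal C+i\psi$. The number $t\asymp n^{-1/\gamma}(\log n)^{-C_3}$ is dyadic, and $C_3$ is a large constant.

The fields have $C^{\lceil s\rceil}$ paths. By Gaussian concentration and a union bound, their $C^{\lceil s\rceil}$ norms on all the relevant unit cubes are $O(\sqrt{\log n})$ with probability $1-o(1)$. On this event $\|v\|_{C^s}=o(1)$, and \eqref{tv} is $o(1)$.

\emph{The priors separate $\Psi$.} The only nonzero derivative of $\psi$ at $0$ is $\partial_1^4\psi(0)=24c_0$. So the law of the $2$-jet of $v$ at a point under prior $1$ is obtained from its law under prior $0$ by adding to $\partial_1^2v$ an independent centered Gaussian of variance
\[
\varsigma^2=24c_0\,\epsilon^2\phi(x)^2(ht)^{2s-4}.
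\]
The jet tends to zero in $L^2$. Hence the expectation of $\cL$ changes by $\frac12\varsigma^2(\cL''(z,0,0,0)+o(1))$, uniformly in $z$. Integrating over $Q$ gives
\[
|\E_1\Psi-\E_0\Psi|\ge c\,\epsilon^2(ht)^{2s-4}\gtrsim b_n .
\]
A cell contributes to $\Psi$ a constant, the integral of $Ev$, and a remainder bounded by a multiple of the integral of the squared $2$-jet. The contribution therefore has standard deviation $O(h^m(h^s+h^{2s-4}))$. By independence, $\Psi$ has standard deviation $O(a_n+n^{-1/2}h^{2s-4})$ under both priors. This is smaller than $b_n$ by a power of $n$.

\emph{The data do not separate the priors.} Work in the auxiliary experiment and condition on the design. Consider a cell with design points $Z=\{x_1,\dots,x_N\}$, and reveal all the values $X(x_j)+t^sY(x_j/t)$. Their covariance matrices under the two priors are $\Sigma$ and $\Sigma+K$, where $K_{jl}=t^{2s}\psi((x_j-x_l)/t)$. Identifying vectors with measures on $Z$, we have
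\[
|w^{\rm t}Kw|\le\tfrac12w^{\rm t}\Sigma w,\qquad w^{\rm t}\Sigma w\ge c\|w\|_{H^{-k}}^2 .
\]
So the eigenvalues $\lambda_j$ of $\Sigma^{-1/2}K\Sigma^{-1/2}$ lie in $[-\frac12,\frac12]$. The Kullback--Leibler divergence in the cell is $\frac12\sum_j(\lambda_j-\log(1+\lambda_j))\le N\max_j\lambda_j^2$.

Call $x_j$ \emph{close} if another point of $Z$ lies within distance $t$ of it. Split $\psi((x-x')/t)$ by a smooth partition of unity in $x$, at scale $t$, whose supports have diameter at most $t$. Since $\psi(0)=0$, a piece vanishes on $Z\times Z$ unless its support in $x$ contains a close point $x_j$. The piece is then smooth at scale $t$ and supported in $\bar B(x_j,2t)^2$. Applying the definition of $\Lambda$ in each variable gives
\[
\max_j|\lambda_j|\le Ct^{2s}\sum_{x_j\text{ close}}\Lambda_{4t}(Z-x_j)^2 .
\]
Thus the divergence in the cell is at most $CN^2t^{4s}\sum_{x_j\text{ close}}\Lambda_{4t}(Z-x_j)^4$.

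With probability $1-o(1)$, every cell has $N\le\log n$. Given one design point, the other points of its cell have factorial moment densities of order $l$ at most $(Cnh^m)^l\le C^l$. By Proposition \ref{cluster}, the total divergence on this event has expectation at most $nt^{\gamma}(\log n)^C$, where $C$ does not depend on $C_3$. This tends to zero for large $C_3$. By Pinsker's inequality and \eqref{tv}, the laws of the true sample under the two priors, restricted to the model, are at total variation distance $o(1)$.

An estimator with error $o(|\E_1\Psi-\E_0\Psi|)$ would give a consistent test between the priors, by Chebyshev's inequality. This is impossible along any subsequence.
\end{proof}

\begin{theorem}\label{lower}
Let $2\le m<d$, $s>2$ and $s\ge1+m/2$. Let $F$ be a curvature function that is not rank-one affine. For all sufficiently large $L$,
\[
R_n(F)\approx R_n^{\rm u}(F)\approx n^{-\frac sm-\frac12}+n^{-(2s-4)\left(\frac1m+\frac1\gamma\right)} .
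\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, choose $A$, $e=e_1$ and $\nu$ such that the second derivative of $F$ at $A$ in the corresponding rank-one direction is nonzero. Take $u_0(z)=\frac12A(z,z)+\kappa z_1^4\nu$, with $\kappa\in\R$. Then $\cL''(0,0,0,0)$ is this second derivative. Also $E(0)$ is an affine function of $\kappa$ with slope $24\cL''(0,0,0,0)$, so we can arrange that $E(0)\ne0$. Shrink $Q$ so that neither $E$ nor $\cL''(\cdot,0,0,0)$ vanishes on it.

If $b_n/a_n\to\infty$, apply Lemma \ref{wrinkle}. Otherwise $b_n\le a_n$. This forces $s>4$, because $(2s-4)/\gamma<1/2$, and Lemma \ref{lin} applies.
\end{proof}

\subsection{Comparison with Other Estimators}

Integrating the pointwise bound of \cite{al} gives the error $n^{-(s-2)/m}$ for $\Phi_F$. Both terms in \eqref{rates} are polynomially smaller, for every admissible $s$ and $m$. For surfaces, the bound proved in \cite{cao} for the Weingarten map is $n^{-1/3}$, and it assumes exact normals. Our estimator uses positions only. Theorem \ref{lower} also shows that knowing the sampling to be uniform does not improve the exponent.

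\section{Applications}\label{apps}

\subsection{Classification on Hypersurfaces}

\begin{theorem}\label{class}
Let $m\ge2$, $d=m+1$ and $s\ge\max\{3,1+m/2\}$. For every curvature function $F$ and all sufficiently large $L$, exactly one of the following holds.
\begin{enumerate}
\item $F$ is a multiple of $\sigma_m$, and $R_n(F)\le Ce^{-cn}$.
\item $F=\sum_{r=0}^mc_r\sigma_r$ with $c_r\ne0$ for some $r<m$, and $R_n(F)\approx R_n^{\rm u}(F)\approx a_n$.
\item $F$ is not a linear combination of the $\sigma_r$, and $R_n(F)\approx R_n^{\rm u}(F)\approx a_n+b_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The integral of $\sigma_m$ is the volume of the unit sphere times the degree of the outer Gauss map. It takes the same value on $C^1$ close hypersurfaces. So $\Phi_F(\mm')=\Phi_F(\mm)$ whenever the localization step succeeds. This proves the first case.

In the second case, the upper bound is Theorem \ref{upper}. By Reilly's formula, the first variation at a sphere of radius $R$ has the constant density $-\sum_{r<m}(r+1)c_r\binom m{r+1}R^{-r-1}$. This is nonzero for some $R$, and Lemma \ref{lin} applies with that sphere as $\mm_0$.

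Finally, a rank-one affine $F$ restricts on diagonal matrices to a symmetric function that is affine in each entry. Such a function is a linear combination of the $\sigma_r$. So the third case follows from Theorem \ref{lower}.
\end{proof}

The last two rates differ by a power of $n$ whenever $s\le4$. For $2\le m\le6$ and $s=4$, this characterizes the combinations of Lipschitz--Killing curvatures as the only curvature integrals that can be estimated at the rate of ordinary numerical integration. For large $s$ the two rates coincide.

As an example, take $m=s=3$. Then $\int\sigma_1^2$ and $\int|A|^2$ both have rate $n^{-28/33}$. Their difference is the total scalar curvature, which has rate $n^{-3/2}$.

\subsection{Curvature Indexes of Surfaces}

The integrands $|H|^2$ and $|A|^2$, and the square of the Gaussian curvature, are not rank-one affine. For surfaces in any codimension and every $s>2$, their integrals therefore have rate $n^{-r}$ with
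\[
r=\min\Big\{\frac{s+1}2,\ \frac{(s-2)(4s-1)}{4s-3}\Big\}.
\]
The two expressions cross at $s=(19+\sqrt{249})/8=4.347\ldots$ The table lists some minimax exponents for surfaces in $\R^3$.

\begin{center}
\begin{tabular}{lccc}
\hline
&$s=3$&$s=4$&$s=5$\\ \hline
Weingarten map at a point \cite{al}&$1/2$&$1$&$3/2$\\
Willmore energy&$11/9$&$30/13$&$3$\\
Total mean curvature&$2$&$5/2$&$3$\\ \hline
\end{tabular}
\end{center}

\section{Discussions and Future Works}\label{disc}

We have found the minimax exponents of curvature integrals for noiseless samples and known smoothness. The powers of $\log n$ are not determined, and the estimator is designed to attain the exponent rather than for practical use. Three further questions remain.

\textbf{Lower Smoothness.} The condition $s\ge1+m/2$ makes the sampling density harmless in Lemma \ref{quad} and uninformative in \eqref{tv}. Below this threshold, uniform and unknown densities may have different rates.

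\textbf{Other Integrands.} For rank-one affine integrands in higher codimension, or with $s<3$, we have proved only an upper bound. Nonsmooth integrands such as $|H|$ are not covered.

\textbf{Noise.} Close pairs and collinear triples require precise coordinates. It would be useful to know how the exponents change as the noise level grows.

\appendix
\section{Interpolation on Random Clusters}\label{app}

We prove Proposition \ref{cluster}. A cluster makes $\Lambda$ large when interpolation on it requires polynomials of high degree, and we show that this is correspondingly unlikely. The guiding fact is classical: if at most $2l+1$ points of the plane fail to impose independent conditions on curves of degree $l$, then $l+2$ of them are collinear \cite[Proposition 1]{egh}. We need a quantitative substitute that can be used at several scales at once, and we prove it directly.

\subsection{Monomial Bases}

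Let $Y$ be a set of $j\le J$ distinct points that contains $0$. Consider the sets $\mu$ of $j$ multi-indices of degree at most $j-1$, and put $D_\mu(Y)=\det(y^\beta)_{y\in Y,\beta\in\mu}$. These determinants do not all vanish. For $\Theta\ge1$, call $\mu$ \emph{$\Theta$-good} for $Y$ if
\[
Y\subset\bar B(0,\Theta)\qquad\text{and}\qquad |D_{\mu'}(Y)|\le\Theta|D_\mu(Y)|\ \text{ for all }\mu'.
\]
We say that $\mu$ is good \emph{at scale $\rho$} if it is good for $Y/\rho$. For a good $\mu$, every function $g$ agrees on $Y$ with a unique polynomial $\sum_{\beta\in\mu}c^Y_\beta(g)x^\beta$. Constants may now depend on $\Theta$.

\begin{lemma}\label{basis}
(a) If $\mu$ is $\Theta$-good for $Y$, then $|c_\beta^Y(g)|\le C\|g\|_{C^J(\bar B(0,\Theta))}$.

(b) Let $\varphi(x)=x+\xi(x)$, where $\xi(0)=0$ and $\xi$ is sufficiently small in $C^J(\bar B(0,2\Theta))$. Let $Y\subset\bar B(0,2\Theta)$ and $\rho\le1$. If $\mu$ is $\Theta$-good for $\varphi Y$ at scale $\rho$, then it is $2\Theta$-good for $Y$ at scale $\rho$.
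\end{lemma}

\begin{proof}
On any $j$ points of a bounded ball, $g$ agrees with a polynomial of degree at most $j-1$ whose coefficients are $O(\|g\|_{C^{j-1}})$. To see this, pick one of the points $y$ and write
\[
g(x)=g(y)+\sum_i(x_i-y_i)\int_0^1\partial_ig(y+r(x-y))\,dr .
\]
Then interpolate the integrals on the other points, by induction. Cramer's rule now gives (a).

For (b), the field $\xi(\rho x)/\rho$ is still small and $|\varphi(x)|\ge|x|/2$. So we may rescale to $\rho=1$. On $Y$, each function $\varphi^\beta-x^\beta$ agrees with a polynomial of degree at most $j-1$ with small coefficients. By multilinearity, $D_{\mu'}(\varphi Y)-D_{\mu'}(Y)$ is a small multiple of $\max_{\mu''}|D_{\mu''}(Y)|$ for every $\mu'$. This proves (b).
\end{proof}

\subsection{The Cost of a High Degree}

Put $q(\mu)=\max_{\beta\in\mu}|\beta|$ and $\delta(\mu)=\max\{0,4q(\mu)-2j-1\}$. Let $\mathcal U_\kappa$ be the ball of radius $\kappa$ in the space of polynomial vector fields of degree at most $J$ that vanish at $0$. Write $\varphi_\xi(x)=x+\xi(x)$.

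\begin{lemma}\label{cost}
Fix $\Theta$, and let $\kappa>0$ be sufficiently small. Let $0<\theta\le\kappa^2$ and $Y\subset\bar B(0,2\Theta)$. Consider the set of $\xi\in\mathcal U_\kappa$ such that $\mu$ is $\Theta$-good for $\varphi_\xi Y$ at both scales $\kappa$ and $\kappa/\theta$. This set has Lebesgue measure at most $C_\kappa\theta^{\delta(\mu)}$.
\end{lemma}

\begin{proof}
Write $q=q(\mu)$. We may assume that $2q>j$ and that the set is nonempty. Constants without a subscript do not depend on $\kappa$.

\emph{Step 1: the coefficients nearly respect degree.} For $\xi$ in the set, Lemma \ref{basis}(a) gives
\begin{equation}\label{two}
|c_\beta^{\varphi_\xi Y}(x^\alpha)|\le C\rho^{|\alpha|-|\beta|},\qquad\rho\in\{\kappa,\kappa/\theta\},\quad|\alpha|\le J .
\end{equation}
Ratios of determinants are constant multiples of powers of the scale. Hence $\mu$ is also $\Theta$-good for $\varphi_\xi Y$ at the intermediate scale $1$. By Lemma \ref{basis}(b), it is $2\Theta$-good for $Y$.

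For any $\xi\in\mathcal U_\kappa$ and any polynomial $g$ of degree at most $J$ with bounded coefficients, the vector $c^{\varphi_\xi Y}(g)$ solves the linear system
\[
c^Y(g\circ\varphi_\xi)=\sum_{\beta\in\mu}c_\beta^{\varphi_\xi Y}(g)\,c^Y(\varphi_\xi^\beta).
\]
The entries of this system are polynomials in $\xi$ with bounded coefficients, and its matrix is $I+O(\kappa)$. So $c^{\varphi_\xi Y}(g)$ has bounded first and second derivatives in $\xi$. Its derivative at $0$ in the direction $\xi$ is
\begin{equation}\label{der}
c^Y(\xi\cdot\nabla g)-\sum_{\beta\in\mu}c^Y_\beta(g)\,c^Y(\xi\cdot\nabla x^\beta).
\end{equation}
In particular, \eqref{two} at one $\xi$ implies that
\begin{equation}\label{hom}
c_\beta^Y(x^\alpha)=O(\kappa)\qquad\text{whenever }|\alpha|\ne|\beta|,\ |\alpha|\le J .
\end{equation}

\emph{Step 2: two polynomials nearly vanish on $Y$.} Choose $\beta^*\in\mu$ of degree $q$, and put $w=c^Y_{\beta^*}$. Since $w(x^{\beta^*})=1$, polarization gives a unit linear form $X$ with $|w(X^q)|\ge c$. Since $m\ge2$, there is a unit linear form $X'$ with $w(X^{q-1}X')=0$. As $w$ is bounded, the angle between the lines spanned by $X$ and $X'$ is bounded below. So there is a bounded constant vector field $\partial$ with $\partial X=0$ and $\partial X'=1$.

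Let $1\le l\le q$. By \eqref{hom}, $X^l$ agrees on $Y$ with a combination of the monomials of degree $l$ in $\mu$, plus a polynomial with coefficients $O(\kappa)$. Multiplying by $X^{q-l}$ and applying $w$ shows that $\mu$ has at least one monomial of degree $l$. It also contains the constant monomial, because $0\in Y$. As $\mu$ has $j$ elements, at least $2q-j+1$ of the degrees $1,\dots,q$ occur exactly once. Let $l$ now be the least of these degrees. Then
\begin{equation}\label{gap}
q-l\ge2q-j\ge1 .
\end{equation}

Let $b$ be the monomial of degree $l$ in $\mu$. On $Y$ we have $X^l=\lambda b+O(\kappa)$ and $X^{l-1}X'=\lambda'b+O(\kappa)$. Here $\lambda,\lambda'$ are bounded, and the errors are polynomials with coefficients $O(\kappa)$. Multiply both identities by $X^{q-l}$ and apply $w$. The first gives $|w(bX^{q-l})|\ge c$, and the second then gives $\lambda'=O(\kappa)$. Therefore
\[
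g_1=X^{l-1}X'\quad\text{and}\quad g_2=X^lX'\qquad\text{satisfy}\qquad c^Y(g_i)=O(\kappa).
\]

\emph{Step 3: they give two independent constraints.} Put
\[
f_i(\xi)=c_{\beta^*}^{\varphi_\xi Y}(g_i),\qquad\xi_1=X^{q-l+1}\partial,\qquad\xi_2=X^{q-l}\partial .
\]
Both fields vanish at $0$, by \eqref{gap}. By \eqref{der}, the derivative of $f_i$ at $0$ along $\xi_r$ is $w(X^{q+i-r})+O(\kappa)$. By \eqref{hom}, the matrix of these four derivatives is $w(X^q)I+O(\kappa)$. The same holds throughout $\mathcal U_\kappa$, because second derivatives are bounded. So $(f_1,f_2)$ is uniformly bi-Lipschitz on every planar slice of $\mathcal U_\kappa$ parallel to $\xi_1$ and $\xi_2$.

On the set in question, \eqref{two} gives $|f_1|\le C_\kappa\theta^{q-l}$ and $|f_2|\le C_\kappa\theta^{q-l-1}$. By Fubini's theorem and \eqref{gap}, its measure is at most $C_\kappa\theta^{2(q-l)-1}\le C_\kappa\theta^{4q-2j-1}$.
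\end{proof}

\subsection{Proof of Proposition \ref{cluster}}

\emph{Itineraries.} For dyadic $\rho\in[\tau,1]$, let $Z_\rho=Z\cap\bar B(0,\rho)$. If $\#Z_\rho\le J$, label $\rho$ by the first maximizer $\mu$ of $|D_\mu(Z_\rho/\rho)|$, in some fixed order. Otherwise label it $*$.

We have $D_\mu(Z_\rho/\rho)=\rho^{-|\mu|}D_\mu(Z_\rho)$, where $|\mu|=\sum_{\beta\in\mu}|\beta|$. So while $Z_\rho$ stays the same and $\rho$ increases, each change of label strictly decreases $|\mu|$. The scales thus split into boundedly many runs $[r_i,R_i]$, $1\le i\le I$, of constant label. They satisfy $r_1=\tau$, $r_{i+1}=2R_i$ and $R_I=1$. Call the list of runs and labels the \emph{itinerary}. There are at most $C\log^C(1/\tau)$ itineraries.

Fix an itinerary, and put $\theta_i=r_i/R_i$. Then $\prod_i\theta_i\asymp\tau$. For a run with label $\mu_i$, let $j_i=\#\mu_i$, $q_i=q(\mu_i)$ and $\delta_i=\delta(\mu_i)$. Only the last run can have the label $*$, and in that case we put $j_I=J+1$, $q_I=k$ and $\delta_I=0$. On the event in the proposition, all $j_i\ge2$.

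\emph{The size of $\Lambda$.} Consider a run with label $\mu_i$ and $R_i\ge2r_i$. By Lemma \ref{basis}(a), a test function $g(x/r_i)$ agrees on $Z_{r_i}=Z_{R_i}$ with a polynomial in $x/r_i$ of degree at most $q_i$ and with bounded coefficients. Multiply this polynomial by a cutoff that equals $1$ on $\bar B(0,R_i/2)$ and is supported in $B(0,R_i)$. The product agrees with $g(x/r_i)$ on all of $Z$. Hence
\[
\|w\|_{r_i}\le C\theta_i^{-q_i}\|w\|_{R_i},
\]
and this is trivial when $R_i=r_i$. Also $\|w\|_\rho\le C\|w\|_{2\rho}$, and $\|w\|_\rho\le C\rho^{-k}\|w\|_{H^{-k}}$ for $\rho\le1$. Therefore
\begin{equation}\label{size}
\Lambda_\tau(Z)\le C\prod_i\theta_i^{-q_i}.
\end{equation}

\emph{The probability of the itinerary.} Let $S_i(\Theta)$ be the set of tuples $(y_1,\dots,y_{j_i-1})$ of distinct nonzero points with the following property: for each $l\le i$, the label $\mu_l$ is $\Theta$-good for $\{0,y_1,\dots,y_{j_l-1}\}$ at the scales $r_l$ and $R_l$. For the label $*$ we ask only that the points lie in $\bar B(0,\Theta r_l)$. If the itinerary occurs, then $Z$ contains a tuple in $S_I(1)$. By the moment assumption, this has probability at most $C|S_I(1)|$.

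With $j_0=1$ and $|S_0|=1$, we claim that
\begin{equation}\label{rec}
|S_i(\Theta)|\le C\,\theta_i^{\delta_i}\,r_i^{m(j_i-j_{i-1})}\,|S_{i-1}(2\Theta)| .
\end{equation}
Fix $\kappa$ as in Lemma \ref{cost}. The claim is immediate if $\delta_i=0$ or $\theta_i>\kappa^2$. Otherwise, since both sides scale in the same way, we may rescale so that $r_i=\kappa$. Put
\[
S'=S_{i-1}(2\Theta)\times\bar B(0,2\Theta r_i)^{\,j_i-j_{i-1}} .
\]
We compute in two ways the measure of the set of $(Y,\xi)\in S'\times\mathcal U_\kappa$ with $\varphi_\xi Y\in S_i(\Theta)$.

For fixed $\xi$, the map $\varphi_\xi$ is a diffeomorphism close to the identity from $\bar B(0,2\Theta)$ onto a set containing $\bar B(0,\Theta)$. All scales of the earlier runs are at most $1$. So Lemma \ref{basis}(b) shows that the preimage of $S_i(\Theta)$ under this diffeomorphism lies in $S'$. This preimage has measure at least $c|S_i(\Theta)|$. For fixed $Y$, Lemma \ref{cost} bounds the measure of the set of $\xi$ by $C\theta_i^{\delta_i}$. Hence $|S_i(\Theta)|\le C\theta_i^{\delta_i}|S'|$, which is \eqref{rec}.

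We iterate \eqref{rec} a bounded number of times and use $r_i\le\prod_{l\ge i}\theta_l$. The probability of the itinerary is then at most
\begin{equation}\label{prob}
C\prod_i\theta_i^{\,m(j_i-1)+\delta_i}.
\end{equation}

\emph{Conclusion.} By \eqref{size} and \eqref{prob}, the itinerary contributes at most $C\prod_i\theta_i^{e_i}$ to the expectation, where $e_i=m(j_i-1)+\delta_i-4q_i$. There are three cases.
\begin{itemize}
\item If $j_i=2$, then $q_i=1$ and $e_i=m-4$.
\item If $3\le j_i\le J$, then $\delta_i\ge4q_i-2j_i-1$ gives $e_i\ge(m-2)(j_i-1)-3\ge2m-7$.
\item For the label $*$, we have $e_i=m(2k+1)-4k\ge m$.
\end{itemize}
In every case $e_i\ge\min\{m-4,2m-7\}=\gamma_0$. So each itinerary contributes at most $C\tau^{\gamma_0}$, and summing over the itineraries proves the proposition. \qed

\end{document}
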